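\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}

\title{\LARGE \bf On the number of supporting points of data-driven polyhedral invariant sets of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the polytope that the geometric iteration of Wang and Jungers builds from $N$ random noise-free transitions of a black-box switched linear system. Its known invariance guarantee depends on the number of supporting points, for which no nontrivial bound was available. We prove that, for every stable system and every initial polytope, this number is at most a power of $\ln N$ with high probability, and that invariance fails on a set of measure at most a power of $\ln N$ divided by $N$. The multiplicative constants depend on the system and the initial polytope. For almost every stable system in dimension $n$, the exponent is at most $6n^2$. The order $n^2$ is optimal: for $n\ge3$ and a suitable initial polytope, an open set of stable systems requires the exponent $\binom n2-1$ or more. If the iteration starts from a non-invariant ellipsoid and the modes are invertible, the violation does not tend to zero at all.
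\end{abstract}

\section{Introduction}
Data-driven analysis of a switched linear system looks for a Lyapunov function or an invariant set that agrees with finitely many observed transitions, and then asks how often an unobserved transition contradicts it. When the candidate comes from a fixed template, such as quadratic forms \cite{KBJT} or sums of squares \cite{RWJ}, only a bounded number of samples determine the solution. The scenario approach then bounds the violation probability before any data are seen; see \cite{B25} for recent bounds of this type.

Wang and Jungers \cite{WJ} proposed a method without a template. Following the invariant polytope algorithm of \cite{GP}, it rescales each sampled state to the boundary of the current polytope, adds the successors, and repeats. They give an a priori bound on the contraction rate of the limit. Their bound on the violation of invariance, based on \cite{CGR}, is a posteriori: it is useful only if the number of \emph{supporting points} turns out to be small. Later results \cite{CG23,GC26} sharpen the relation between such a count and the risk, but they also take the count as an input. The experiments in \cite{WJ} suggest that it is small, since $10^4$ samples give polytopes with $8$ to $354$ vertices. How does it grow with the number $N$ of samples? To our knowledge, it was not known to be $o(N)$.

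The closest results belong to stochastic geometry. The convex hull of $N$ uniform points on the boundary of a fixed polytope in $\mathbb R^n$ has on average $\Theta(\ln^{n-2}N)$ vertices \cite{BB,RSW}, whereas on a strictly convex surface every point is a vertex. A two-step random construction is studied in \cite{New}. These results do not apply here, because the points are placed on the boundary of the very polytope that their images generate. New vertices create new facets, which create further vertices, and the same samples are reused at every step.

Our contributions are the following. First, for every stable system and initial polytope, we bound the number of supporting points by $C\ln^a(N/\beta)$ and the violation by $C\ln^a(N/\beta)/N$, with confidence $1-\beta$. Here $a$ and $C$ depend on the system and the initial polytope. Second, for invertible modes we obtain $a=3n\kappa$, where $\kappa$ is the largest number of switching sequences that reach one facet of the model-based invariant polytope. We prove that $\kappa<2n$ for almost every system. Third, for $n\ge3$ we construct an initial polytope and an open set of systems for which $a\ge\binom n2-1$. The worst generic exponent is therefore quadratic in $n$, while it is linear for ordinary random polytopes.

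Section \ref{sec:pre} states the problem, Section \ref{sec:up} proves the upper bounds, and Section \ref{sec:low} discusses their tightness. Three proofs are deferred to the appendix.

\textbf{Notation}. We write $|x|$ for the Euclidean norm, $\mathbb B_n$ and $\mathbb S_{n-1}$ for the unit ball and sphere, and $\mu$ for the uniform probability on $\mathbb S_{n-1}$. Volume is normalized by $\vol\mathbb B_n=1$. A \emph{body} is a compact convex set with the origin in its interior, and a C-polytope is a polyhedral body. A body $S$ has gauge $\|\cdot\|_S$, support function $h_S$ and polar $S^\circ$. We identify a vector $\ell$ with the function $x\mapsto\ell^Tx$. The vertex set of a polytope $S$ is $\mathcal V(S)$. Faces are proper, and a \emph{flag} is a chain of faces of dimensions $0,\dots,n-1$.

\section{Preliminaries and problem statement}\label{sec:pre}
Let $n\ge2$ and $\mathcal M=\{1,\dots,M\}$, and consider
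\begin{align}
x(t+1)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\mathcal M .
\end{align}
We assume that $\mathcal A=(A_1,\dots,A_M)$ is \emph{stable}, meaning that its joint spectral radius is less than $1$. For a word $w=\sigma_1\cdots\sigma_k$ of length $|w|=k$, let $A_w=A_{\sigma_1}\cdots A_{\sigma_k}$; the empty word gives the identity. Fix a C-polytope $X$. The smallest convex invariant set containing $X$ is
\[
P:=\conv\bigcup\nolimits_w A_wX .
\]
Since $A_wX\subseteq\inte X$ for all long words, $P$ is a C-polytope.

The sample $\omega_N=\{(x_i,\sigma_i)\}_{i=1}^N$ is i.i.d.\ and uniform on $\mathbb S_{n-1}\times\mathcal M$. Put $\Omega_\sigma=\{\pm x_i:\sigma_i=\sigma\}$. The iteration of \cite{WJ} is $K_0=X$ and
\begin{align}\label{eq:iter}
K_{k+1}=\conv\Big(K_k\cup\Big\{\frac{A_\sigma x}{\|x\|_{K_k}}:\sigma\in\mathcal M,\ x\in\Omega_\sigma\Big\}\Big).
\end{align}
It uses only the pairs $(x_i,A_{\sigma_i}x_i)$. Let $K=K(\omega_N)$ be the closure of $\bigcup_kK_k$. In \cite{WJ}, $P$ and $K$ are denoted by $R_\infty$ and $\tilde R_\infty(\omega_N)$.

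\begin{definition}[\cite{CGR,WJ}]
A sample is a \emph{supporting point} if deleting it changes $K$. The number of supporting points is $s(\omega_N)$. The \emph{violation} of $K$ is
\[
\nu(K):=\mu\{x\in\mathbb S_{n-1}:\max\nolimits_\sigma\|A_\sigma x\|_K>\|x\|_K\}.
\]
\end{definition}

Thus $K$ is $\varepsilon$ almost-invariant in the sense of \cite{WJ} exactly when $\nu(K)\le\varepsilon$. Our problem is to bound $s(\omega_N)$ and $\nu(K)$ a priori. Let
\[
Q_\sigma:=\conv\{x/\|x\|_K:x\in\Omega_\sigma\},
\]
and say that the sample containing $x\in\Omega_\sigma$ \emph{generates} the point $A_\sigma x/\|x\|_K$.

\begin{lemma}\label{lem:fix}
(i) $K$ is the smallest body $S\supseteq X$ such that $\|A_\sigma x\|_S\le\|x\|_S$ for all $\sigma$ and $x\in\Omega_\sigma$. In particular, $X\subseteq K\subseteq P$.
(ii) $K=\conv(X\cup\bigcup_\sigma A_\sigma Q_\sigma)$.
(iii) $s(\omega_N)\le\#\mathcal V(K)$.
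\end{lemma}
Proof: By induction, every such $S$ contains every $K_k$. Passing to the limit in (\ref{eq:iter}) gives $A_\sigma Q_\sigma\subseteq K$, which proves (i). Each point added in (\ref{eq:iter}) lies between $0$ and a generated point, which proves (ii).

For (iii), let $\omega'$ consist of one generating sample for each vertex of $K$ outside $X$, and put $K'=K(\omega')\subseteq K$. Suppose that $t=\max_{z\in K}\|z\|_{K'}>1$, and let $Z$ be the set of maximizers. Each point of $Z$ is a convex combination of vertices of $K$ that lie in $Z$. Such a vertex is outside $X$, so it equals $A_\sigma z$ for some $z\in K$ with $\|z\|_{K'}\ge\|A_\sigma z\|_{K'}=t$. Hence $Z\subseteq\conv\bigcup_\sigma A_\sigma Z$. Iterating this inclusion contradicts stability. Therefore $K'=K$. As $K(\cdot)$ is monotone by (i), every supporting point belongs to $\omega'$. $\Box$

\section{A priori set invariance guarantees}\label{sec:up}
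Let $N\ge3$ and $\beta\in(0,1)$, and set
\[
\Lambda:=\ln(N/\beta),\qquad \epsilon:=\Lambda/N .
\]
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\mathcal A$, $X$ and the parameters $\delta,L$ introduced below, but not on $N$, $\beta$ or the sample. The same holds for the threshold in the phrase ``for small $\epsilon$''.

\subsection{Cells and coverings}
Multiply the $x_i$ by independent radii to get uniform points $z_i\in\mathbb B_n$, and let $Z_\sigma=\{\pm z_i:\sigma_i=\sigma\}$. By homogeneity, $Z_\sigma$ can replace $\Omega_\sigma$ everywhere above. The next lemma is the only probabilistic step of the upper bound.

\begin{lemma}\label{lem:reg}
With probability at least $1-\beta$, for all $\sigma$ and all convex $D\subseteq\mathbb B_n$,
\begin{equation}\label{eq:reg}
\begin{aligned}
\#(D\cap Z_\sigma)/N&\le C(\vol D+\epsilon),\\
\vol D&\le C(\#(D\cap Z_\sigma)/N+\epsilon).
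\end{aligned}
\end{equation}
For small $\epsilon$, (\ref{eq:reg}) implies $P\subseteq(1+\eta)Q_\sigma\subseteq(1+\eta)K$, where $\eta=C\epsilon^{1/n}\le1$.
\end{lemma}
Proof: For a class of finite VC dimension, with probability at least $1-\beta$, the probability $p$ and the empirical frequency $\hat p$ of every member satisfy $p\le2\hat p+C\epsilon$ and $\hat p\le2p+C\epsilon$ \cite[Theorem 5.1]{BBL}. Apply this to the sets $E\times\{\sigma\}$ with $E$ an ellipsoid. By John's theorem, $\pm D$ lies in an ellipsoid of volume at most $n^n\vol D+\epsilon$. If $\vol D>0$, then $D$ contains an open ellipsoid of volume at least $n^{-n}\vol D$. This gives (\ref{eq:reg}).

By (\ref{eq:reg}), $Z_\sigma$ meets every ball of radius $C\epsilon^{1/n}$ inside $\mathbb B_n$. Since $X\subseteq K\subseteq P$, it follows that $Q_\sigma\supseteq\lambda K$ with $\lambda=1-C\epsilon^{1/n}$. Hence $\lambda A_\sigma K\subseteq K$ and $\lambda^{|w|}A_wX\subseteq K$. Finitely many words generate $P$, so the last claim follows. $\Box$

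For the rest of this section we assume (\ref{eq:reg}). Because it holds for all convex sets at once, it applies to sets that depend on the sample.

\begin{definition}
For a body $S$, $\ell\in\partial S^\circ$ and $t\ge0$, let $f_{S,\ell}(x):=\|x\|_S-\ell^Tx$. A \emph{cell} of $S$ is a set
\[
D_S(\ell,t):=\{x\in\mathbb B_n:f_{S,\ell}(x)\le t\}.
\]
\end{definition}

The function $f_{S,\ell}$ is nonnegative and sublinear. So cells are convex, contain $0$, and satisfy $D_S(\ell,\lambda t)\subseteq\lambda D_S(\ell,t)$ for $\lambda\ge1$. The following lemma is a variant of the economic cap covering of B\'ar\'any and Larman \cite{BL}. Its proof, in the appendix, follows their use of Macbeath regions.

\begin{lemma}\label{lem:cover}
Let $S$ be a polytope with $\phi$ flags and $X\subseteq S\subseteq2P$, and let $0<\epsilon'\le1/2$. There are at most $C\phi\ln^n(1/\epsilon')$ convex sets of volume at most $C\epsilon'$ such that every cell of $S$ of volume at most $\epsilon'$ is contained in one of them.
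\end{lemma}

We now show that violating states, and samples that generate vertices, are confined to small cells. For $\ell\in K^\circ$, let
\[
\Gamma_\sigma(\ell):=\{x\in\mathbb B_n:\|x\|_K\le\ell^TA_\sigma x\}.
\]
This set differs from $\{0\}$ exactly when $h:=h_K(A_\sigma^T\ell)\ge1$. In that case we put
\[
\ell_\sigma:=A_\sigma^T\ell/h\in\partial K^\circ,\qquad t_\sigma:=1-1/h .
\]

\begin{lemma}\label{lem:empty}
(i) If $h\ge1$, then $\Gamma_\sigma(\ell)\subseteq D_K(\ell_\sigma,Ct_\sigma)$ with $C\ge1$. This cell has volume at most $C\epsilon$ unless $A_\sigma^T\ell\in\mathcal V(K^\circ)$.

(ii) Let $F$ be a face of a polytope $S\supseteq K$ with $0\le\dim F\le\rank A_\sigma-2$. There is $\ell\in S^\circ$, equal to $1$ on $F$, with $A_\sigma^T\ell\notin\mathcal V(K^\circ)$. Every $z\in Z_\sigma$ that generates a point of $F$ lies in $\Gamma_\sigma(\ell)$.
\end{lemma}
Proof: (i) Let $f=f_{K,\ell_\sigma}$. The inequality defining $\Gamma_\sigma(\ell)$ reads $f(x)\le t_\sigma\|x\|_K$, which gives the inclusion. If $h=1$ and $\ell_\sigma\notin\mathcal V(K^\circ)$, the cell lies in the cone over a face that is not a facet, so its volume is zero.

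Let $h>1$. For $z\in Z_\sigma$ we have $\ell^TA_\sigma z\le\|A_\sigma z\|_K\le\|z\|_K$, so the cone $\{f<t_\sigma\|\cdot\|_K\}$ misses $Z_\sigma$. Take $v\in K$ with $\ell_\sigma^Tv=1$, so that $f(v)=0$ and $\|v\|_K=1$. For $x\in D_K(\ell_\sigma,t_\sigma)$ and a small constant $c$,
\[
f(v+cx)\le ct_\sigma<t_\sigma\|v+cx\|_K .
\]
Thus a fixed multiple of $v+cD_K(\ell_\sigma,t_\sigma)$ lies in $\mathbb B_n$ and misses $Z_\sigma$. Now apply (\ref{eq:reg}).

(ii) The vectors of $S^\circ$ equal to $1$ on $F$ form a convex set of dimension $n-1-\dim F>\dim\ker A_\sigma^T$. Its image under $A_\sigma^T$ is therefore infinite. The last claim is immediate. $\Box$

\subsection{Induction over the faces of $P$}
Lemma \ref{lem:empty} bounds the complexity of $K$ by its small cells, and Lemma \ref{lem:cover} bounds the small cells by the complexity of $K$. We break this circle by working near one face of $P$ at a time.

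For a face $G$ of $P$, let
\[
G_\sigma:=\{x\in P:A_\sigma x\in G\}.
\]
If $\ell\in P^\circ$ exposes $G$, then $A_\sigma^T\ell\in P^\circ$ by invariance, so $G_\sigma$ is a face or is empty. Only finitely many words $w$ satisfy $A_wX\cap G\ne\emptyset$. Let $\kappa(G)$ be their number, and call their largest length the \emph{depth} of $G$. A nonempty $G_\sigma$ has smaller depth than $G$, and
\begin{align}\label{eq:kappa}
\kappa(G)=\mathbf 1_{\{G\cap X\ne\emptyset\}}+\sum\nolimits_\sigma\kappa(G_\sigma).
\end{align}
The \emph{contact number} of $(\mathcal A,X)$ is $\kappa:=\max_G\kappa(G)$.

For $\delta\in(0,1)$, the normals of $K$ associated with $G$ are
\[
U(G,\delta):=\{\ell\in\partial K^\circ:\ell\le1-\delta\text{ on }\mathcal V(P)\setminus G\}.
\]

\begin{lemma}\label{lem:loc}
There are $\delta_0,c_0\in(0,1)$, depending only on $(\mathcal A,X)$, such that the following hold for small $\epsilon$.

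(i) The sets $U(G,\delta_0)$ cover $\partial K^\circ$.

(ii) If $\ell\in U(G,\delta)$, then $\ell^Ty\le1-c_0\delta$ for every $y\in\mathcal V(X)\cup\bigcup_\sigma A_\sigma\mathcal V(P)$ outside $G$. Consequently, if $h_K(A_\sigma^T\ell)\ge1$, then $G_\sigma\ne\emptyset$ and $\ell_\sigma\in U(G_\sigma,c_0\delta)$.
\end{lemma}
Proof: By Lemma \ref{lem:reg}, every $\ell\in K^\circ$ is at most $1+\eta$ on $P$.

(i) A set of vertices of $P$ that lies in no face has its barycenter in $(1-2\delta_0)P$, for a suitable $\delta_0$. There $\ell\le1-\delta_0$ once $\eta\le\delta_0$. So the vertices where $\ell>1-\delta_0$ lie in a face.

(ii) Each of the finitely many points $y$ is a convex combination of $\mathcal V(P)$ with weight at least $2c_0$ outside $G$, for a suitable $c_0$. Hence $\ell^Ty\le1+\eta-2c_0\delta$, and it suffices that $\eta\le c_0\delta$. $\Box$

\begin{definition}
A face $G$ \emph{has order $m$} if, for all $\delta\in(0,1)$ and $L\ge1$, the following holds for small $\epsilon$ and every sample satisfying (\ref{eq:reg}). There are at most $C\Lambda^m$ convex sets of volume at most $C\epsilon$, called \emph{covering sets}, such that every cell $D_K(\ell,t)$ with $\ell\in U(G,\delta)$ and volume at most $L\epsilon$ is contained in one of them.
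\end{definition}

By (\ref{eq:reg}), a covering set contains at most $C\Lambda$ points of $Z_\sigma$. We will also use a comparison of gauges. Let $S\subseteq S'$ be bodies and $\ell\in\partial S^\circ$, and suppose that $\ell+c(\ell'-\ell)\in(S')^\circ$ for all $\ell'\in S^\circ$. Maximizing over $\ell'$ gives
\begin{align}\label{eq:comp}
c\,f_{S,\ell}\le f_{S',\ell}\le f_{S,\ell}.
\end{align}

\begin{lemma}\label{lem:merge}
Let $I=\{\sigma:G_\sigma\ne\emptyset\}$, and suppose that $G_\sigma$ has order $m_\sigma$ for each $\sigma\in I$. If $I=\emptyset$, then $G$ has order $n$. Otherwise it has order $n(2+\max_Im_\sigma)$. If the modes are invertible, it also has order $2n+\sum_Im_\sigma$.
\end{lemma}
Proof: We hide the part of $K$ that is far from $G$ by setting
\[
S:=\conv\big(K\cup\{v/(1-\delta/2):v\in\mathcal V(P)\setminus G\}\big).
\]
Vectors of $K^\circ$ are at most $2$ on $P$. So for $\ell\in U(G,\delta)$, (\ref{eq:comp}) applies to $K\subseteq S$ with $c=\delta/4$, and
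\[
D_K(\ell,t)\subseteq D_S(\ell,t)\subseteq(4/\delta)D_K(\ell,t).
\]
By Lemma \ref{lem:cover}, $G$ has order $m+n$ whenever $S$ has at most $C\Lambda^m$ flags. It remains to count flags.

Apart from a fixed finite set, the vertices of $S$ are generated points. Suppose that a face $F$ of $S$ contains a point generated in mode $\sigma$. Every $\ell\in S^\circ$ equal to $1$ on $F$ then lies in $U(G,\delta/2)$, so $\sigma\in I$ by Lemma \ref{lem:loc}(ii). If $I=\emptyset$, it follows that $S$ has at most $C$ flags.

If moreover $\dim F\le\rank A_\sigma-2$, Lemmas \ref{lem:empty} and \ref{lem:loc}(ii) show that all $z\in Z_\sigma$ generating points of $F$ lie in a single covering set of $G_\sigma$. Taking $F$ to be a vertex, we see that a mode of rank at least $2$ generates at most $C\Lambda^{m_\sigma+1}$ vertices. A mode of smaller rank generates at most two. A flag is determined by a sequence of $n$ vertices, which proves the second claim.

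For invertible modes, take $\dim F=n-2$. A flag is determined by a sequence of $n-1$ vertices of such a face $F$ and by one of the two facets containing $F$. Once a covering set is chosen for each $\sigma\in I$, there are at most $C\Lambda$ candidates for each vertex. Hence $S$ has at most $C\Lambda^{n-1+\sum_Im_\sigma}$ flags. $\Box$

The next lemma shows that the order does not grow when a face is merely transported by one mode. This keeps the exponent independent of the length of the transients.

\begin{lemma}\label{lem:pure}
Suppose that $G\cap X=\emptyset$, that $G_\sigma\ne\emptyset$ for exactly one $\sigma$, and that $A=A_\sigma$ is invertible. If $G_\sigma$ has order $m$, then so does $G$.
\end{lemma}
Proof: Let $\ell\in U(G,\delta)$, and let $D=D_K(\ell,t)$ have volume at most $L\epsilon$. By Lemma \ref{lem:loc}(ii), $\ell\le1-c_0\delta$ on $X$ and on $A_{\sigma'}P$ for $\sigma'\ne\sigma$. Lemma \ref{lem:fix}(ii) then gives $\ell\in\partial(AQ_\sigma)^\circ$, so $\ell_\sigma$ and $t_\sigma$ are defined. The polar $(AQ_\sigma)^\circ$ is uniformly bounded, since $Q_\sigma\supseteq P/2$. Hence (\ref{eq:comp}) applies to $AQ_\sigma\subseteq K$, and
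\[
\|x\|_K-\ell^TAx\le\|x\|_{Q_\sigma}-\ell^TAx\le Cf_{K,\ell}(Ax).
\]
Also $\|Az\|_K\le\|z\|_K$ on $Z_\sigma$, and $|A^T\ell-\ell_\sigma|\le Ct_\sigma$. Therefore
\begin{align}
f_{K,\ell_\sigma}(x)&\le Cf_{K,\ell}(Ax)+Ct_\sigma|x|,&&x\in\mathbb R^n,\label{eq:t1}\\
f_{K,\ell}(Az)&\le f_{K,\ell_\sigma}(z)+Ct_\sigma,&&z\in Z_\sigma.\label{eq:t2}
\end{align}
Let $D^*=D_K(\ell_\sigma,\max\{t,t_\sigma\})$. By (\ref{eq:t1}), $D\subseteq CAD^*$.

We claim that $\vol D^*\le C\epsilon$. If $t_\sigma>t$, this is Lemma \ref{lem:empty}(i). Otherwise (\ref{eq:t2}) gives $D^*\cap Z_\sigma\subseteq CA^{-1}D$. The first inequality in (\ref{eq:reg}) then yields $\#(D^*\cap Z_\sigma)\le C\Lambda$, and the second proves the claim.

Since $\ell_\sigma\in U(G_\sigma,c_0\delta)$, the cell $D^*$ lies in a covering set $T$ of $G_\sigma$. The sets $CAT$ are thus covering sets for $G$. $\Box$

\subsection{The polylogarithmic bound}
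We can now prove the main result.

\begin{theorem}\label{thm:up}
Let $\mathcal A$ be stable and let $X$ be a C-polytope. There are $a$ and $C$, depending only on $(\mathcal A,X)$, such that for all $N\ge3$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{align*}
s(\omega_N)\le\#\mathcal V(K)&\le C\ln^a(N/\beta),\\
\nu(K)&\le C\ln^a(N/\beta)/N .
\end{align*}
If the modes are invertible, one can take $a=3n\kappa$.
\end{theorem}
Proof: If $\epsilon\ge c$, the bounds hold for any $a\ge1$, because $\nu(K)\le1$ and $\#\mathcal V(K)\le2N+C$. So let $\epsilon$ be small.

By Lemma \ref{lem:merge} and induction on the depth, all faces of $P$ have some common order $m$. By Lemma \ref{lem:loc}(i), $C\Lambda^m$ covering sets suffice for all the small cells of Lemma \ref{lem:empty}(i). Apply Lemma \ref{lem:empty}(ii) to the vertices of $S=K$. Every vertex generated in a mode of rank at least $2$ comes from a point of a covering set. There are at most $C$ other vertices, so $\#\mathcal V(K)\le C\Lambda^{m+1}$.

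If $x\in\mathbb B_n$ and $\|A_\sigma x\|_K>\|x\|_K$, choose $\ell\in K^\circ$ with $\ell^TA_\sigma x=\|A_\sigma x\|_K$. Then $x\in\Gamma_\sigma(\ell)$ and $A_\sigma^T\ell\notin K^\circ$, so $x$ lies in a covering set. Hence $\nu(K)\le C\Lambda^m\epsilon$. With Lemma \ref{lem:fix}(iii), this proves the bounds for $a=m+1$.

For invertible modes, we show by induction on the depth that $G$ has order $n(3\kappa(G)-2)$. Let $\chi$ be the indicator in (\ref{eq:kappa}) and let $p=\#I$. If $p=0$, then $\kappa(G)=1$ and Lemma \ref{lem:merge} applies. If $p=1$ and $\chi=0$, Lemma \ref{lem:pure} applies. In the remaining cases $3\chi+2p\ge4$, and Lemma \ref{lem:merge} with (\ref{eq:kappa}) gives the order
\[
n(3\kappa(G)-3\chi-2p+2)\le n(3\kappa(G)-2).
\]
Thus $m+1\le3n\kappa$. $\Box$

A large contact number requires many products to send vertices of $X$ onto one hyperplane. It is not obvious that this is exceptional. Products of the same matrices satisfy algebraic identities, and such identities are known to cause robust ties for the joint spectral radius \cite{BoL}. The following is proved in the appendix.

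\begin{proposition}\label{prop:gen}
For every C-polytope $X$ and every $M$, Lebesgue almost every stable $\mathcal A$ has $\kappa\le2n-1$.
\end{proposition}

Almost every tuple is invertible, so we obtain an exponent that depends only on the dimension.

\begin{corollary}\label{cor:gen}
For every C-polytope $X$, every $M$ and almost every stable $\mathcal A$, Theorem \ref{thm:up} holds with $a=6n^2$.
\end{corollary}

\begin{remark}
In every dimension, the number of samples needed for $\varepsilon$ almost-invariance is thus at most $1/\varepsilon$, up to logarithmic factors and a constant. That constant depends on the unknown system. Theorem \ref{thm:up} is therefore a convergence rate, and a numerical certificate still has to be computed from the data.
\end{remark}

\section{Tightness of the guarantees}\label{sec:low}
In view of \cite{BB,RSW}, one might expect the true exponent to be $n-2$. It can be much larger.

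\begin{theorem}\label{thm:low}
Let $n\ge3$ and $1\le M\le n-1$, and put
\[
b:=M(n-2)-\binom{M-1}{2}.
\]
There are a symmetric C-polytope $X$ and a nonempty open set of stable tuples of $M$ invertible matrices, all with $\kappa\le M+1$, such that each of them satisfies, for large $N$,
\[
\mathbb E\,s(\omega_N)\ge c\ln^bN,\qquad \mathbb E\,\nu(K)\ge c\,\frac{\ln^bN}{N}.
\]
For $M=n-1$, the exponent is $b=\binom n2-1$.
\end{theorem}

The proof is in the appendix, and its idea is the following. Sampling breaks a $d$-dimensional face into about $\ln^dN$ faces. A mode carries these next to a vertex of $X$, and the convex hull joins them to it, which raises their dimension to $d+1$. Samples come much closer to a face of dimension $d+1$ than to one of dimension $d$. The next mode therefore breaks each new face separately, and the counts multiply.

Taking $\beta=1/N$ in Theorem \ref{thm:up} shows that $a\ge b$ for these systems. The best exponent in Corollary \ref{cor:gen} is thus $\Theta(n^2)$. Moreover $b\ge M(n-2)/2\ge n(M+1)/12$. So for $n\ge3$ and $2\le k\le n$, the worst exponent among invertible systems with $\kappa\le k$ lies between $nk/12$ and $3nk$.

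Finally, the initial set cannot be an arbitrary body. The iteration (\ref{eq:iter}) and Lemma \ref{lem:fix}(i)--(ii) remain valid for any body $X$, but a curved boundary has the same effect as sampling on a circle in the convex hull example of \cite{GC26}.

\begin{proposition}
Let $\mathcal A$ be stable with invertible modes, and let $X$ be a centered ellipsoid that is not invariant. Then $\nu(K)\ge c$ for every $N$ and every sample.
\end{proposition}
Proof: We have $h_P=\max_wh_{A_wX}$, and only finitely many words matter. Among the vectors $\ell$ with $h_P(\ell)>h_X(\ell)$, take one with the fewest maximizing words. The set of maximizing words is constant on an open neighborhood $O$ of it. Write a shortest one as $w=w'\sigma$. By invariance of $P$ and minimality of $w$, we have $h_P=h_{A_\sigma X}>h_X$ on the open set $A_{w'}^TO$.

For $\ell\in O$, let $x$ maximize $A_w^T\ell$ over $X$. These points $x$ fill an open subset of $\partial X$. As $h_P$ is differentiable on $A_{w'}^TO$, each $A_\sigma x$ is an exposed point of $P$ outside $X$. Invariance forces $x\in\partial P$, so $\|x\|_K=1$. By Lemma \ref{lem:fix}(ii), $K$ contains only finitely many exposed points of $P$ outside $X$. Hence $\|A_\sigma x\|_K>1$ for all but finitely many of these $x$. $\Box$

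\section{Conclusions}
For a stable system and a polyhedral initial set, the limit of the iteration of \cite{WJ} rests on polylogarithmically many samples, and its violation is at most of order $1/N$ up to logarithms. The worst exponent over generic systems is of order $n^2$. We have not determined its exact value, which lies between $\binom n2-1$ and $6n^2$ for $n\ge3$. We also do not know whether the exponent is bounded in terms of $n$ on the exceptional null set of systems.

\appendix
\textbf{Proof of Lemma \ref{lem:cover}}:
Let $D=D_S(\ell,t)$ and $f=f_{S,\ell}$. The volume of $D$ is continuous and nondecreasing in $t$ and reaches $1$, so we may assume $\vol D=\epsilon'$. By John's theorem, $z_0+E\subseteq D\subseteq z_0+nE$ for some centered ellipsoid $E\subseteq\mathbb B_n$. Since $0\in D$, we have $D\subseteq2nE$.

The barycentric subdivision of $\partial S$ splits $\mathbb R^n$ into $\phi$ simplicial cones. In each of them, write $x=\sum_j\alpha_jp_j$ with generators $p_j\in\partial S$, so that $\|x\|_S=\sum_j\alpha_j$. We have $\mathbb B_n\subseteq CS$, and in each simplex of $CS$ the points with some $\alpha_j<\gamma$ form a fraction at most $C\gamma$. Taking $\gamma=c\epsilon'$, we find $z\in z_0+E/2$ with all its coordinates in $[c\epsilon',C]$.

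For a small constant $\theta$, round each coordinate of $z$ down to an integer power of $1-\theta$, and call the result $z'$. There are at most $C\phi\ln^n(1/\epsilon')$ possible points $z'$. Write $z-z'=\theta y$. The coordinates of $y$ lie between $0$ and those of $z$. As $f$ is linear and nonnegative on the cone, $f(y)\le t$. Also $|y|\le C$, so $y\in CD\subseteq CE$. For small $\theta$ we get $z'+E/4\subseteq D$.

The convex sets
\[
T_h:=\{u\in\mathbb B_n:\|z'+u\|_S+\|z'-u\|_S-2\|z'\|_S\le h\}
\]
increase with $h$ and depend only on $z'$. The expression defining them equals $f(z'+u)+f(z'-u)-2f(z')$. Hence $E/4\subseteq T_{2t}$ and $z'+T_{2t}\subseteq4D$. It follows that $D\subseteq8nT_{2t}$ and $\vol T_{2t}\le4^n\epsilon'$. Let $T$ be the union of all $T_h$ of volume at most $4^n\epsilon'$. Then $8nT$ is convex, has volume at most $C\epsilon'$, and contains every cell that leads to $z'$. $\Box$

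\medskip
\textbf{Proof of Proposition \ref{prop:gen}}:
If $\kappa\ge2n$, there are distinct words $w_1,\dots,w_{2n}$ and vertices $v_j$ of $X$ such that the points $A_{w_j}v_j$ lie on one facet. The vectors $(A_{w_j}v_j,1)$ then have rank at most $n$. There are countably many choices of words and vertices. Suppose that, for one choice, this polynomial condition holds on a set of positive measure. Then it holds for all complex tuples $\mathcal A$.

Conjugating the matrices shows that the vectors $(A_{w_j}Hv_j,1)$ have rank at most $n$ for all invertible $H$, and hence for all $H$. Take $H=pu^T$ with all $u^Tv_j\ne0$, and put $\gamma_j=1/(u^Tv_j)$. Then the vectors $(A_{w_j}p,\gamma_j)$ have rank at most $n$ for all $\mathcal A$ and all $p\in\mathbb C^n$.

Let $B_1,\dots,B_M$ freely generate a free subgroup of $SL_2(\mathbb Z)$. For $q\in\mathbb C^2\setminus\{0\}$, let $\pi(q)=(q_1^{n-1},q_1^{n-2}q_2,\dots,q_2^{n-1})$. The images under $\pi$ of $n$ pairwise nonparallel vectors are independent. Define $\hat B_\sigma$ by $\hat B_\sigma\pi(q)=\pi(B_\sigma q)$, and take $A_\sigma=\lambda\hat B_\sigma$ and $p=\pi(q)$. Whenever the vectors $B_{w_j}q$ have at least $n$ distinct directions, the system
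\begin{align}\label{eq:int}
\ell^T\pi(B_{w_j}q)=\gamma_j\lambda^{-|w_j|},\qquad j=1,\dots,2n,
\end{align}
therefore has a unique solution $\ell$ for each $\lambda\ne0$.

\emph{Case 1: the lengths $|w_j|$ are not all equal.} The matrices $B_{w_i}^{-1}B_{w_j}$, $i\ne j$, are not scalar, so we can choose $q$ with all $2n$ directions distinct. Some length occurs at least once and at most $n$ times. Distinct powers of $\lambda$ are linearly independent. So (\ref{eq:int}) remains solvable if its right-hand side is set to zero for all other lengths. The solution is nonzero and annihilates $n$ independent vectors, a contradiction.

\emph{Case 2: all lengths are equal.} The stabilizer of the line $\mathbb Cq$ in the free group is solvable and free. It is therefore trivial or generated by one element $W\ne1$. A coset $w\langle W\rangle$ has at most two elements of any given length. Indeed, $|wW^k|$ is the distance from $w^{-1}$ to $W^k$ in the Cayley tree. Projecting both points to the axis of $W$ gives constants $d_0,x_0$ and $T>0$ such that this distance is $d_0+|kT-x_0|$ if $kT\ne x_0$, and at most $d_0$ otherwise.

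Hence, for every $q\ne0$, at most two of the $B_{w_j}q$ share a direction, and there are at least $n$ directions. Take $\lambda=1$. By Cramer's rule, the solution $\ell(q)$ of (\ref{eq:int}) is holomorphic on $\mathbb C^2\setminus\{0\}$. It is nonzero and homogeneous of degree $1-n<0$, so it is unbounded near $0$. This contradicts Hartogs' extension theorem. $\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:low}}:

\emph{Step 1: the systems.} Let $e_j$ be the coordinate vectors, $H=[-2/3,2/3]^n$ and $d_j=n-M+j-1$. Fix a small $\zeta>0$. Let $E_1$ be a $d_1$-simplex in $\{e_1^Tx=1\}$ that contains $e_1$ and has diameter at most $\zeta$. Put
\[
X=\conv\big(H,\pm E_1,\pm e_2,\dots,\pm e_M,\pm(1-\zeta)e_{M+1}\big).
\]
Choose invertible $A_j$ within distance $\zeta$ of $e_{j+1}e_j^T$, with $A_j^Te_{j+1}=e_j$, such that
\[
E_{j+1}:=\conv(A_jE_j,e_{j+1})
\]
is a $d_{j+1}$-simplex for $j<M$. A generic choice of the other rows of $A_j$ does this.

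For any nearby tuple, define $E_2,\dots,E_M$ by the same formula. Define $\ell_1,\dots,\ell_{M+1}$ by $\ell_M=1$ on $E_M$ and $\ell_j=A_j^T\ell_{j+1}$. Then $\ell_j=1$ on $E_j$ for $j\le M$. At the chosen tuple $\ell_j=e_j$. So on a small neighborhood of it, $\ell_j<1$ on $\mathcal V(X)\setminus\mathcal V(E_j)$ for $j\le M$, and $\ell_{M+1}<1$ on $X$. This neighborhood is our open set.

As $\zeta\to0$, all products of length $M+1$ tend to zero, so the tuples are stable. Both $X$ and $P$ tend to $X_0=\conv(H,\pm e_1,\dots,\pm e_{M+1})$, and $A_jP$ tends to $[-e_{j+1},e_{j+1}]$. For small $\zeta$ and all $x\in P$, we therefore have:
\begin{itemize}
\item[(a)] if $A_jx\notin\inte X$, then $|e_j^Tx|\ge3/4$ and $A_jx$ is within $1/4$ of $\pm e_{j+1}$;
\item[(b)] if $|e_j^Tx|\ge3/4$, $\ell\in X^\circ$ and $\ell^Tx\ge1$, then $\ell<1$ on $A_iP$ for all $i\ne j-1$.
\end{itemize}
Both follow by compactness. For (b), note that in the limit $x$ is a convex combination with positive weight on $\pm e_j$. This forces $|\ell^Te_j|=1$, and then $\ell\in H^\circ$ bounds the other coordinates of $\ell$ by $1/2$.

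By (a) and (b), a face of $P$ meets at most one set $A_jP$. A trajectory in $P$ that ends on $\partial P$ lies on $\partial P$ throughout. So by (a), the nonempty products reaching that face have the form $A_jA_{j-1}\cdots A_i$. Hence $\kappa\le M+1$.

\emph{Step 2: the modes act in sequence.} Let $Y_1=X$ and
\begin{align*}
R_j&=\conv\{x/\|x\|_{Y_j}:x\in\Omega_j\},\\
Y_{j+1}&=\conv(X\cup A_jR_j).
\end{align*}
We claim that $K$ equals $Y:=\conv\bigcup_jY_j$. By induction, $Y\subseteq K$. Conversely, let $x\in\Omega_j$ and $y=x/\|x\|_Y$. If $|e_j^Ty|<3/4$, then $A_jy\in X$ by (a). Otherwise (b), applied to a normal of $Y$ at $y$, shows that $y\in Y_j$. Then $\|x\|_Y=\|x\|_{Y_j}$ and $A_jy\in Y_{j+1}$. Lemma \ref{lem:fix}(i) proves the claim.

We condition on $\sigma_1,\dots,\sigma_N$ and assume that each mode occurs at least $N/(2M)$ times, which has probability tending to one. Then $\Omega_j$ is independent of $\Omega_1,\dots,\Omega_{j-1}$, which determine $Y_j$.

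Put $\xi=1/(4n^4)$, $\vartheta=N^{-2n\xi}$ and $\tau_d=N^{-1/(n-d)}$. For $j\le M$ we construct a family $\mathcal E_j$ of faces of $Y_j$, determined by $\Omega_1,\dots,\Omega_{j-1}$. Each $E\in\mathcal E_j$ is a simplex with ordered vertices $p_0,\dots,p_d$, where $d=d_j$. It comes with a vector $\ell_E$, equal to $1$ on $E$, such that:
\begin{itemize}
\item[(S1)] $1-\ell_E^Tx\ge c\dist(x,\lin E)+c\tau_d$ at all other vertices $x$ of $Y_j$;
\item[(S2)] $|\sum_k\alpha_kp_k|\ge cN^{-2(j-1)\xi}|\alpha|$ for all $\alpha$;
\item[(S3)] $\ell_E\to\ell_j$ and $\lin E\to\lin E_j$, uniformly as $N\to\infty$.
\end{itemize}
We start with $\mathcal E_1=\{E_1\}$ and $\ell_{E_1}=\ell_1$.

\emph{Step 3: breaking a face.} Let $j<M$ and $E\in\mathcal E_j$, so that $d\le n-2$. Set $t_0=1$. Choose $t_1,\dots,t_d\in[N^{-2\xi},N^{-\xi}]$ among the integer powers of a large constant $\Delta$. There are at least $c\ln^dN$ choices. We use the coordinates
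\[
x=\sum\nolimits_{k=0}^dt_ku_kp_k+rv,\qquad v\perp\lin E,
\]
where $r>0$ is chosen so that the map $(u,v)\mapsto x$ has Jacobian $1/N$. By (S2), $|\sum t_ku_kp_k|\ge c\vartheta|u|$. Hence $c\tau_{d+1}\le r\le C\vartheta^{-n}\tau_{d+1}$. As $\tau_{d+1}/\tau_d\le N^{-1/n^2}$, our choice of $\xi$ gives
\begin{align}\label{eq:scale}
r=o(\vartheta\tau_d).
\end{align}

By (S1), for small $c$ the sublinear function
\[
\ell_E^Tx+c\dist(x,\lin E)+c\tau_d\dist(x,\cone E)
\]
is at most $1$ at every vertex of $Y_j$. It is therefore at most $\|x\|_{Y_j}$. Put $f=f_{Y_j,\ell_E}/r$. By (\ref{eq:scale}), for large $N$,
\begin{align}\label{eq:grow}
f(u,v)\ge c|v|+2\sum\nolimits_k\max\{-u_k,0\}.
\end{align}
Moreover $f(u,0)=0$ for $u\ge0$, and $f$ is $C$-Lipschitz in $v$.

Let $\psi_0(u)=u_0-u_1-\dots-u_d$. Fix independent vectors $\bar u^0,\dots,\bar u^d$ with positive entries, $\bar u^k_0=1$ and $\psi_0(\bar u^k)>0$. For a small constant $\theta$, let
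\[
B_k=\{(u,v):u_0=1,\ |u-\bar u^k|\le\theta,\ |f-\psi_0(\bar u^k)|\le\theta\}.
\]
These sets are disjoint and uniformly bounded. For each admissible $u$, the function $f(u,\cdot)$ attains the value $\psi_0(\bar u^k)$, so the admissible $v$ include a ball of radius $\theta/C$. Thus $B_k$ has $(n-1)$-volume at least $c$ in these coordinates.

For any points $q_k\in B_k$, let $\psi(u)$ be the linear form that agrees with $f$ at $q_0,\dots,q_d$. If $\theta$ is small, its coefficients are within $1/2$ of those of $\psi_0$. Then (\ref{eq:grow}) gives $f-\psi\ge c|(u,v)|-2\max\{u_0,0\}$. For a large constant $L$, the cone $W=\{|(u,v)|\le Lu_0\}$ thus contains every $B_k$, and
\begin{align}\label{eq:out}
f-\psi\ge c|(u,v)|\quad\text{outside }W.
\end{align}

Points of $W$ with $u_0=1$ equal $p_0+o(1)$, and the Jacobian is $1/N$. So $W$ and the cones over the $B_k$ have spherical measure between $c/N$ and $C/N$. With conditional probability at least $c$, therefore, $W$ contains exactly $d+1$ points of $\Omega_j$, one in the direction of some $q_k\in B_k$ for each $k$. On this event, put
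\[
E'=\conv\{q_k/\|q_k\|_{Y_j}\},\qquad \ell'=\ell_E+r\psi .
\]
Then $\ell'=1$ on $E'$, and $\lin E'$ is a graph $v=Tu$ with $\|T\|\le C$. By (\ref{eq:out}), every other point $x$ defining $R_j$ satisfies
\begin{align}\label{eq:new}
1-\ell'^Tx\ge cr|(u,v)|\ge c\dist(x,\lin E')+c\tau_{d+1}.
\end{align}
The bound (S2) loses a factor of at most $CN^{2\xi}$. The normal and the span move by $O(r/\vartheta)=o(1)$.

Different pairs $(E,t)$ give different simplices $E'$. To see this, suppose that $E'$ also arises from $(\tilde E,\tilde t)$, with scale $\tilde r$, and let $\tilde f=f_{Y_j,\ell_{\tilde E}}$. Then $\tilde f(q_0)\le C\tilde r$. So $\tilde f\le C(r+\tilde r)$ at the projection $\sum t_ku_kp_k$ of $q_0$ to $\lin E$, where all $u_k\ge c$. As $\tilde f$ is linear and nonnegative on $\cone E$, (\ref{eq:scale}) gives $\tilde f(p_k)=o(\tau_d)$ for all $k$. By (S1), $E=\tilde E$. The ratios $t_k/\tilde t_k$ then lie in $[c,C]$, so $t=\tilde t$ if $\Delta$ is large.

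\emph{Step 4: joining a vertex.} Let $V=\lin A_jE'$ and $\ell''=A_j^{-T}\ell'$, so that $\ell''\to\ell_{j+1}$. Let $y$ be the component of $e_{j+1}$ orthogonal to $V$. Since $V\to\lin A_jE_j$, we have $|y|\ge c$. Since $\ell_{j+1}^Te_{j+1}=1$, there is $\gamma=o(1)$ such that $\ell''+\gamma y$ equals $1$ at $e_{j+1}$.

This correction changes the value at $x$ by $o(1)\dist(x,V)$. So (\ref{eq:new}) persists, with a new constant, at the other vertices of $A_jR_j$. At the vertices of $X$ other than $e_{j+1}$, the value is at most $1-c$. Hence $\conv(A_jE',e_{j+1})$ is a face of $Y_{j+1}$ that satisfies (S1) and (S3). It satisfies (S2) because $|y|\ge c$. These faces are distinct, and they form $\mathcal E_{j+1}$. We obtain
\[
\mathbb E\,\#\mathcal E_{j+1}\ge c\ln^{d_j}N\cdot\mathbb E\,\#\mathcal E_j .
\]

\emph{Step 5: the last mode.} Each $E\in\mathcal E_M$ is a facet of $Y_M$. Use the coordinates $x=\sum t_ku_kp_k$, with $t_0,\dots,t_{n-2}$ as in Step 3 and $t_{n-1}$ chosen to make the Jacobian $1/N$. Then $t_{n-1}\le C\vartheta^{-n}/N=o(1)$. With conditional probability at least $c$, the cone
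\[
\{u\ge0:\ u_1+\dots+u_{n-1}\le2nu_0\}
\]
contains exactly one point $q$ of $\Omega_M$, and $q$ satisfies $u_0\le u_k\le2u_0$ for all $k$. Then $q/\|q\|_{Y_M}$ is a vertex of the face $R_M\cap E$ of $R_M$. It lies in the relative interior of $E$, so different pairs $(E,t)$ give different points $q$.

The vector $A_M^{-T}\ell_E$ tends to $\ell_{M+1}$, so it is less than $1$ on $X$. By (a) and (b), it is also less than $1$ on $A_iP$ for $i<M$. By Step 2, it exposes the face $A_M(R_M\cap E)$ of $K$. Hence $A_Mq/\|q\|_{Y_M}$ is a vertex of $K$ outside $X$, and almost surely no other sample has a successor in its direction. By Lemma \ref{lem:fix}(ii), the sample containing $q$ is a supporting point. Each sample is counted at most twice, so
\[
\mathbb E\,s(\omega_N)\ge c(\ln N)^{d_1+\dots+d_{M-1}+n-2}=c\ln^bN .
\]

Finally, $K$ is symmetric. By Lemma \ref{lem:fix}(i), an additional sample $(x,\sigma)$ changes $K$ exactly when $\|A_\sigma x\|_K>\|x\|_K$. Exchangeability, as in Efron's identity \cite{Ef}, gives $\mathbb E\,\nu(K)\ge\mathbb E\,s(\omega_{N+1})/(N+1)$. $\Box$

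\end{document}
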